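\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Msg}{\mathbf{Msg}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Scl}{S_{\rm Cl}^{\max}}

\begin{document}

\title{Noise Thresholds for Entanglement-assisted One-shot Classical Communication: Contextuality Is Not Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Preparation contextuality is necessary for a quantum advantage in one-shot communication over a classical channel. We show that it is not sufficient, even with an unlimited supply of the shared resource. Say that a bipartite state or non-signalling box has \emph{visibility} $\eta$ if, unknown to both parties, it is replaced by the product of its marginals with probability $1-\eta$. We prove that no number of independent resources of visibility at most $1/2$ increases the one-shot success probability of any classical channel, for any number of messages, provided the receiver measures his shares one at a time. He may do so adaptively, the sender is unrestricted, and all wirings of boxes are covered. In this setting the threshold $1/2$ is exact: for every $\eta>1/2$, a single isotropic state of large enough dimension gives an advantage on an explicit Kochen-Specker channel. If the receiver is told when the resource has failed, the threshold drops to zero. For arbitrary collective measurements by both parties, we rule out any advantage at visibility at most $1/10$. Consequently, there are distillable states with arbitrarily large Bell violations of which no number of copies helps with any classical channel. The exact threshold for collective measurements, which lies between $1/10$ and $1/2$, remains open.
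\end{abstract}

\tableofcontents

\section{Introduction}\label{sec1}

To identify the resource behind a quantum advantage, one has to answer two questions: whether the advantage requires the resource, and whether the resource yields the advantage. We study the second question for the task of sending a message through one use of a noisy classical channel. Cubitt \emph{et al.}~\cite{CLM10} used the Kochen-Specker (KS) theorem to show that entanglement can help in this task at zero error, and Prevedel \emph{et al.}~\cite{PLM11} showed that it can raise the probability of transmitting one bit. Yadavalli and Kunjwal \cite{YK22} placed both protocols in a framework designed for noisy states and measurements. They proved that every advantage witnesses preparation contextuality \cite{Spekkens05} of the receiver's system, and that the shared correlations must be Bell nonlocal.

This answers the first question. It leaves open whether every contextual resource helps with \emph{some} channel, and how much noise the advantage can survive. There are reasons to expect a generous answer. Bell violations can be converted into advantages in communication tasks whose payoffs are tailored to them \cite{SC19,RCB25}. A maximally entangled state mixed with any fixed fraction of white noise below one is Bell nonlocal in high enough dimension \cite{Palazuelos12,CAB13}. Moreover, many copies of a weak resource can do what one copy cannot \cite{FWW09,Palazuelos12}. One might therefore hope that a well-chosen channel, a large dimension and enough copies will overcome any level of noise.

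We prove that they will not. A resource has visibility $\eta$ if it is replaced by the product of its marginals with probability $1-\eta$. For a maximally entangled state, this is white noise. We obtain the following results.

\begin{itemize}
\item Independent resources of visibility at most $1/2$ never increase the one-shot success probability if the receiver measures them one at a time (Theorem~\ref{thm:half}). This holds for every channel, number of messages, prior, dimension and number of resources. It covers all protocols that use a single quantum state, and all wirings of non-signalling boxes, including post-quantum ones.

\item The value $1/2$ is exact, already within quantum theory (Theorem~\ref{thm:sharp}). For each power of two $d>16$ we construct a KS channel on which one $d$-dimensional isotropic state of visibility $\eta>\frac12+d^{-1/4}$ beats every classical strategy. If failures are heralded to the receiver, a related channel gives an advantage at any $\eta>0$, in large enough dimension.

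\item Independent quantum states of visibility at most $1/10$ give no advantage under any measurements, including collective ones (Theorem~\ref{thm:collective}). Hence there are distillable, preparation contextual states, with arbitrarily large Bell violations, that are useless for every classical channel in any number of copies (Corollary~\ref{cor:useless}). We do not determine the best constant for collective measurements.
\end{itemize}

Earlier general results bound the size of the advantage. Hemenway \emph{et al.}~\cite{HMS13} bound it, for one bit, in terms of the local fraction of the shared box; their bound excludes an advantage only when the box is local. Barman and Fawzi \cite{BF18} showed that a random code achieves a fraction $1-1/e$ of the success probability attainable with any non-signalling resource. We also compare with a random code, and show that below the noise threshold it loses nothing. Dhingra and Kulkarni \cite{DK26} identify sources and channels for which no resource helps, whereas we identify resources that help with no channel.

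The closest result in spirit is due to Wang \cite{Wang26}, who found entangled states that do not increase the asymptotic classical capacity of any quantum channel, together with the exact threshold for noisy singlets. That result does not bear on our task, because no state increases the capacity of a classical channel \cite{CLM11}. Nonlocal games and communication complexity with unlimited noisy entanglement are studied in Ref.~\cite{KL26}.

Section~\ref{sec2} fixes the task and the noise model. Section~\ref{sec3} reduces the absence of an advantage to an inequality in which no channel appears, and Section~\ref{sec4} proves this inequality at visibility $1/2$. Section~\ref{sec5} constructs the channels that reach the threshold. Section~\ref{sec6} treats collective measurements, and Section~\ref{sec7} lists open problems. The two longer proofs are in the appendices.

\section{Preliminaries}\label{sec2}

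All alphabets and dimensions are finite, and logarithms are natural.

\subsection{Classical channels and the one-shot success probability}

We use the terminology of Ref.~\cite{YK22}. A classical channel $\cN$ has inputs $x\in X$, outputs $y\in Y$ and probabilities $\cN(y|x)$. Its hypergraph has vertex set $X$ and one hyperedge $X_y=\{x:\cN(y|x)>0\}$ for each output. The channel is \emph{$k$-regular and output-uniform} if every input lies in $k$ hyperedges and every nonzero probability equals $1/k$. It is a \emph{KS channel} if no set of inputs meets every hyperedge exactly once.

Alice receives a message $m\in\Msg=\{1,\dots,q\}$ with probability $p(m)$. She measures her share of a common-cause resource and sends the outcome $x$ through $\cN$. Bob receives $y$, measures his share, and outputs a guess $m'$. Their measurements define non-signalling statistics $p(x,m'|m,y)$, and the one-shot success probability is
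\begin{equation}\label{eq:S}
S=\sum_{m,x,y}p(m)\,\cN(y|x)\,p(x,m|m,y).
\end{equation}
A deterministic classical strategy assigns a codeword $x_m$ to each message. Optimal decoding then gives
\begin{equation}\label{eq:Scl}
\Scl=\max_{x_1,\dots,x_q}\ \sum_y\max_m\,p(m)\,\cN(y|x_m).
\end{equation}
A protocol gives an \emph{advantage} if $S>\Scl$. Shared randomness is free. Since it can be fixed to its best value, we omit it when proving upper bounds.

\subsection{Noisy common-cause resources}\label{sec2_2}

For a bipartite state $\rho$ and a non-signalling box $P(a,b|s,t)$, set
\begin{equation}\label{eq:noise}
\rho_\eta=\eta\,\rho+(1-\eta)\,\rho_A\otimes\rho_B,\qquad
P_\eta=\eta\,P+(1-\eta)\,P_A\times P_B,
\end{equation}
where the subscripts $A$ and $B$ denote marginals. A resource of this form has \emph{visibility} $\eta$. Since $(\rho_\eta)_{\eta'}=\rho_{\eta\eta'}$, and likewise for boxes, a statement about all resources of one visibility also applies to all smaller visibilities. If $\Phi$ is a maximally entangled state, then $\Phi_\eta$ is an \emph{isotropic} state.

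Alice and Bob may share any number $n$ of independent resources, which need not be identical. We call Bob \emph{sequential} if he measures his shares one at a time, each at most once. He may choose the next share, and the measurement on it, using $y$ and all his earlier outcomes. For quantum states, Alice may perform any joint POVM on her shares. For boxes, she may perform any \emph{wiring}, that is, query them adaptively in any order. Every wiring by Bob is sequential, so the restriction matters only for two or more quantum states.

States and boxes can be treated together. A measurement $t$ by Bob on one resource has outcome $b$ with some probability $\pi(b|t)$, and steers Alice's share to a conditional state $\alpha_{b|t}$. This is a density operator in the first case and a conditional distribution $\alpha_{b|t}(a|s)$ in the second. By no-signalling, $\bar\alpha=\sum_b\pi(b|t)\alpha_{b|t}$ does not depend on $t$. We use three facts.
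\begin{enumerate}
\item The noise in Eq.~\eqref{eq:noise} preserves $\pi$ and replaces $\alpha_{b|t}$ by $\eta\alpha_{b|t}+(1-\eta)\bar\alpha$.
\item Measuring one resource leaves the others unchanged and independent of it.
\item The probability of any joint event of Alice and Bob is an affine function of the conditional state of a share that Bob has already measured.
\end{enumerate}
For boxes, the last two facts hold because the probability of a complete pair of transcripts is a product with one factor per box.

\section{When does a random code match an assisted protocol?}\label{sec3}

Fix Alice's measurements and one decoding strategy for Bob. Let $F_m$ be the event that Bob guesses $m$. For each $m$, let $E_m$ be a set of outcomes of Alice's $m$th measurement. Probabilities involving $E_m$ refer to the experiment in which she performs that measurement. Consider the inequality
\begin{equation}\label{eq:E}
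\sum_m\Pr(E_m,F_m)\le 1-\prod_m\bigl(1-\Pr(E_m)\bigr).
\end{equation}
Its right side is the probability that some $E_m$ would occur if the $q$ measurements were made on independent copies of Alice's system.\footnote{Inequalities of this form are known in auction theory as Border's conditions \cite{Border07}. We do not need Border's theorem.} Let $G_m$ be the complement of $E_m$. Bob's marginal does not depend on Alice's measurement, so $\sum_m\Pr(F_m)=1$, and Eq.~\eqref{eq:E} is equivalent to
\begin{equation}\label{eq:G}
\sum_m\Pr(G_m,F_m)\ge\prod_m\Pr(G_m).
\end{equation}
We call Eq.~\eqref{eq:G} the \emph{product inequality}. It limits Bob's ability to name an event on Alice's side that will not occur.

\begin{proposition}\label{prop:random}
Suppose that a protocol satisfies the product inequality for every channel output $y$ and all sets $G_1,\dots,G_q\subseteq X$. Then $S\le\Scl$. In fact, $S$ is at most the average success probability of the classical code whose codewords $x_m$ are drawn independently from Alice's marginals $p(x|m)$.
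\end{proposition}

\begin{proof}
Fix $y$ and put $W_m(x)=p(m)\cN(y|x)$. Apply Eq.~\eqref{eq:E} to the level sets $E_m(s)=\{x:W_m(x)>s\}$ and integrate over $s$:
\begin{align*}
\sum_{m,x}W_m(x)\,p(x,m|m,y)&=\int_0^\infty\sum_m\Pr\bigl(E_m(s),F_m\bigr)\,ds\\
&\le\int_0^\infty\Pr\Bigl(\max_mW_m(x_m)>s\Bigr)\,ds=\E\max_mW_m(x_m).
\end{align*}
Now sum over $y$ and compare with Eqs.~\eqref{eq:S} and \eqref{eq:Scl}.
\end{proof}

The decomposition into level sets follows the random coding argument of Ref.~\cite{BF18}. Notice that the classical strategy does not simulate the shared correlations. This is essential, because the correlations we are about to consider can be far from Bell local.

\section{No advantage at visibility one half for a sequential receiver}\label{sec4}

A state of visibility $1/2$ has a symmetric extension to two copies of Alice's system. It therefore has a local model when Alice has only two measurements \cite{TDS03}, which settles the case of two messages. With more messages there need be no local model, and we prove the product inequality directly.

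\subsection{An inequality for one noisy random variable}

Let $\pi$ be a probability distribution on a finite set $\Omega$. For $b\in\Omega$, let
\[
K_b=\tfrac12\delta_b+\tfrac12\pi
\]
be the distribution that returns $b$ or a fresh sample, each with probability $1/2$.

\begin{lemma}\label{lem:sets}
For all subsets $\Gamma_1,\dots,\Gamma_q\subseteq\Omega$,
\[
\sum_b\pi(b)\min_mK_b(\Gamma_m)\ge\prod_m\pi(\Gamma_m).
\]
\end{lemma}

\begin{proof}
Assign each $b$ to an index that attains the minimum, and let $r_m$ be the probability of the points assigned to $m$. Put $p_m=1-\pi(\Gamma_m)$. The points that are assigned to $m$ and lie outside $\Gamma_m$ have probability at most $\min\{p_m,r_m\}$. Subtracting both sides of the claim from $1$, we see that it suffices to prove
\begin{equation}\label{eq:scalar}
\frac12\sum_m\bigl(\min\{p_m,r_m\}+p_mr_m\bigr)\le1-\prod_m(1-p_m)
\end{equation}
for every probability vector $(r_m)$ and all $p_m\in[0,1]$.

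As a function of any one $p_m$, both sides are affine on $[0,r_m]$ and on $[r_m,1]$. We may therefore assume that every $p_m$ belongs to $\{0,r_m,1\}$. If some $p_m=1$, the right side is $1$ and the left side is at most $\sum_mr_m=1$. Otherwise every $p_m$ is $0$ or $r_m$, so $\delta=\sum_mp_m\le1$. The left side is then
\[
\frac\delta2+\frac12\sum_mp_m^2\le\delta-\frac{\delta^2}2+\frac12\sum_mp_m^2=\sum_mp_m-\sum_{m<m'}p_mp_{m'}.
\]
By Bonferroni's inequality for independent events, this is at most the right side of Eq.~\eqref{eq:scalar}.
\end{proof}

The next lemma puts this in a form that can be iterated.

\begin{lemma}\label{lem:coupling}
Let $g_1,\dots,g_q:\Omega\to[0,1]$. For each $b\in\Omega$ there are jointly distributed random variables $c_1,\dots,c_q$, each with marginal $K_b$, such that
\[
\sum_b\pi(b)\,\E\Bigl[\prod_mg_m(c_m)\Bigm|b\Bigr]\ge\prod_m\E_\pi g_m.
\]
\end{lemma}

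\begin{proof}
We use the standard comonotone coupling. Let $U$ be uniform on $[0,1)$. For each $m$, list the points $c\in\Omega$ in order of decreasing $g_m(c)$, and divide $[0,1)$ into consecutive intervals of lengths $K_b(c)$. Let $c_m$ be the point whose interval contains $U$.

Put $\Gamma_m(s)=\{c:g_m(c)>s\}$. Then $g_m(c_m)>s$ if and only if $U<K_b(\Gamma_m(s))$. Hence
\[
\E\Bigl[\prod_mg_m(c_m)\Bigm|b\Bigr]=\int_{[0,1]^q}\min_mK_b\bigl(\Gamma_m(s_m)\bigr)\,ds_1\cdots ds_q.
\]
Average over $b$ and apply Lemma~\ref{lem:sets} inside the integral. The result is at least $\prod_m\int_0^1\pi(\Gamma_m(s))\,ds=\prod_m\E_\pi g_m$.
\end{proof}

\subsection{Any number of resources}

\begin{theorem}\label{thm:half}
Let Alice and Bob share any number of independent quantum states, or of independent non-signalling boxes, each of visibility at most $1/2$. If Bob is sequential, then $S\le\Scl$ for every classical channel, every number of messages and every prior.
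\end{theorem}

\begin{proof}
We may take all visibilities to be $1/2$. We may also assume that Bob's choices are deterministic functions of what he has seen, and that he measures every share, ignoring the outcomes he does not need. By Proposition~\ref{prop:random}, it suffices to prove the product inequality for all events $G_m$ of Alice and all sequential strategies of Bob. We use induction on the number $n$ of resources.

For $n=0$, Bob's guess is independent of Alice's outcome. The left side of Eq.~\eqref{eq:G} is then at least $\min_m\Pr(G_m)$, which is at least the product.

Let $n\ge1$, and consider the resource that Bob measures first. Let $\{\pi(b),\alpha_b\}_{b\in\Omega}$ be the ensemble that this measurement would steer in the absence of noise. With noise, outcome $b$ leaves Alice's share in the state $\sum_cK_b(c)\alpha_c$. Bob then continues with a sequential strategy on the other $n-1$ resources. Write $F^b_m$ for the event that this strategy outputs $m$.

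For $c\in\Omega$, let $G_m^c$ be the event $G_m$ when Alice uses a local system in the state $\alpha_c$ in place of the measured share. This is an event of a measurement, or wiring, on her other $n-1$ shares. Its probability $g_m(c)=\Pr(G_m^c)$ does not depend on Bob's strategy, and $\E_\pi g_m=\Pr(G_m)$ by affinity.

Take the variables $c_1,\dots,c_q$ given by Lemma~\ref{lem:coupling} for these functions. Then
\begin{align*}
\sum_m\Pr(G_m,F_m)&=\sum_b\pi(b)\sum_m\sum_cK_b(c)\Pr(G_m^c,F_m^b)\\
&=\sum_b\pi(b)\,\E\Bigl[\sum_m\Pr(G_m^{c_m},F_m^b)\Bigm|b\Bigr]\\
&\ge\sum_b\pi(b)\,\E\Bigl[\prod_mg_m(c_m)\Bigm|b\Bigr]\ \ge\ \prod_m\Pr(G_m).
\end{align*}
The second equality uses only the marginals of the $c_m$. The first inequality is the induction hypothesis, applied for fixed $b,c_1,\dots,c_q$, and the second is Lemma~\ref{lem:coupling}.
\end{proof}

The proof exploits the fact that Alice sends only one message in each run. The noise seen by her $q$ alternative measurements has no physical joint distribution, so we are free to choose the most convenient one. Since several uses of a channel form a single channel, the theorem also holds at every finite blocklength.

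\section{Kochen-Specker channels that reach the threshold}\label{sec5}

For post-quantum boxes, an example of Hemenway \emph{et al.}~\cite{HMS13} already shows that the constant in Theorem~\ref{thm:half} cannot be raised. Quantum protocols are less obviously robust: the protocol of Ref.~\cite{PLM11}, for instance, needs $\eta>1/\sqrt2$. We now reach $1/2$ with isotropic states.

The channel of Ref.~\cite{CLM10} is built on Peres's $24$ rays \cite{Peres91}. These rays form six two-qubit stabilizer bases, and eighteen more bases arise by joining half of one to half of another. We carry out the same construction with all stabilizer bases on many qubits.

\subsection{A Bell inequality for stabilizer measurements}

Let $d=2^r$. Label Hermitian Pauli operators $P_t$ on $r$ qubits by $t\in V=\mathbb F_2^{2r}$, with $P_0=I$. Two of them commute if and only if the symplectic product $[s,t]$ vanishes. Let $\mathcal L$ be the set of maximal subspaces of $V$ on which this product vanishes.

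Each $\ell\in\mathcal L$ has $d$ elements and determines a joint eigenbasis $B_\ell$ of $\mathbb C^d$. Distinct $\ell$ give disjoint bases. For $x\in B_\ell$ and $t\in\ell$, let $x(t)=\pm1$ be the eigenvalue of $P_t$ on $x$. By Witt's theorem, every nonzero $t$ lies in the same number of subspaces $\ell$, and so does every linearly independent commuting triple. Below, averages over $t$ exclude $t=0$.

\begin{proposition}\label{prop:pauli}
If $d\ge16$, then every function $\varphi:V\setminus\{0\}\to[-1,1]$ satisfies
\[
\E_{\ell\in\mathcal L}\ \max_{x\in B_\ell}\ \bigl|\E_{t\in\ell}\,x(t)\varphi(t)\bigr|\le2d^{-1/4}.
\]
\end{proposition}
\begin{proof}
See Appendix~\ref{app:pauli}.
\end{proof}

Large contextuality of Pauli measurements is a known phenomenon \cite{Cabello10}, and Bankston \cite{Bankston22} studies a closely related agreement game. We include a direct proof of the form we need.

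Proposition~\ref{prop:pauli} is a Bell inequality. Give Alice a random $\ell$, to which she answers $x\in B_\ell$. Give Bob a random $t\in\ell$, to which he answers $b=\pm1$. Every local model obeys
\begin{equation}\label{eq:bell}
\bigl|\E[\,b\,x(t)\,]\bigr|\le2d^{-1/4}.
\end{equation}
With the isotropic state $\Phi_\eta$, let Alice measure the complex conjugate of $B_\ell$. Her outcome $x$ is uniform and steers Bob to $\eta|x\rangle\langle x|+(1-\eta)I/d$. If he measures $P_t$, the left side of Eq.~\eqref{eq:bell} equals $\eta$.

\subsection{The channels}

Fix a power of two $d>16$ and an integer $j\ge1$, and put $\epsilon=2^{-j}$. The case $j=1$ gives the threshold, and larger $j$ is needed only for heralded noise. The channel $\cN_{d,j}$ is defined as follows.
\begin{itemize}
\item The messages are the tuples $m=(\ell_1,\dots,\ell_j)\in\mathcal L^j$, with the uniform prior.
\item The input alphabet is the disjoint union of the product bases $X^{(m)}=B_{\ell_1}\times\dots\times B_{\ell_j}$ of $(\mathbb C^d)^{\otimes j}$. For $t\in(V\setminus\{0\})^j$, write $t\in m$ if $t_i\in\ell_i$ for all $i$. In that case each $x\in X^{(m)}$ has a value $x(t)=(x_1(t_1),\dots,x_j(t_j))\in\{\pm1\}^j$.
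\item The outputs are the tuples $y=(t,c,m_0,m_1)$ with $c\in\{\pm1\}^j$, $t\in m_0$ and $t\in m_1$. We allow $m_0=m_1$. The hyperedge of $y$ is
\begin{equation}\label{eq:hyperedge}
X_y=\{x\in X^{(m_0)}:x(t)=c\}\ \cup\ \{x\in X^{(m_1)}:x(t)\ne c\}.
\end{equation}
\item On input $x$, the channel returns a uniformly random $y$ with $x\in X_y$.
\end{itemize}

Let $\Pi_{t,c}=\bigotimes_i(I+c_iP_{t_i})/2$. The two sets in Eq.~\eqref{eq:hyperedge} are orthonormal bases of the range and the kernel of $\Pi_{t,c}$. Thus every hyperedge is an orthonormal basis, with $d^j$ elements.

Let $L$ be the number of messages that contain a given $t$. An input $x\in X^{(m)}$ lies in exactly $L$ hyperedges for each $t\in m$ and each $c$. The channel is therefore $k$-regular and output-uniform, with $k=(d-1)^j2^jL$, and $c$ is uniform given $x$ and $t$. Counting incidences gives $|Y|=qk$.

\subsection{Classical one-shot success probability}

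\begin{proposition}\label{prop:classical}
The channel $\cN_{d,j}$ is a KS channel, and
\[
1-\Scl\ge\epsilon(1-\epsilon)\bigl(1-2d^{-1/4}\bigr).
\]
\end{proposition}

\begin{proof}
Let $C\subseteq X$ be any set of at most $q$ codewords. They need not come from different bases. By Eq.~\eqref{eq:Scl} and $|Y|=qk$, the error probability of the code is the fraction of hyperedges that miss $C$.

Put $n_m=|C\cap X^{(m)}|$, and let $x^m$ be the codeword in $X^{(m)}$ when $n_m=1$. For fixed $t$, and $m$ uniform among the messages containing $t$, define
\[
z(t)=\Pr(n_m=0),\qquad w_c(t)=\Pr\bigl(n_m=1,\ x^m(t)=c\bigr),\qquad s(t)=\sum_cw_c(t).
\]
Choose $y$ uniformly. Given $t$ and $c$, the messages $m_0$ and $m_1$ are independent. The first set in Eq.~\eqref{eq:hyperedge} misses $C$ with probability at least $z+s-w_c$, and the second with probability at least $z+w_c$.

For $A\subseteq\{1,\dots,j\}$, let $\widehat w_A=\sum_cw_c\prod_{i\in A}c_i$, so that $\widehat w_\varnothing=s$. Parseval's identity reads $\sum_cw_c^2=\epsilon\sum_A\widehat w_A^2$. Using it, and then $4\epsilon(1-\epsilon)\le1$, we get
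\begin{align}
\E_c\,(z+s-w_c)(z+w_c)&=z^2+zs+\epsilon(1-\epsilon)s^2-\epsilon^2\sum_{A\ne\varnothing}\widehat w_A^2\nonumber\\
&\ge\epsilon(1-\epsilon)(2z+s)^2-\epsilon^2\sum_{A\ne\varnothing}\widehat w_A^2.\label{eq:miss}
\end{align}
We now average over $t$. Since $\E_t(2z+s)\ge\E_m(2-n_m)\ge1$, convexity gives $\E_t(2z+s)^2\ge1$.

For nonempty $A$, expanding one factor of $\widehat w_A$ gives
\[
\E_t\,\widehat w_A(t)^2=\E_m\E_{t\in m}\Bigl[\mathbf 1_{n_m=1}\ \widehat w_A(t)\prod_{i\in A}x^m_i(t_i)\Bigr].
\]
Pick $i\in A$ and fix $(\ell_{i'},t_{i'})$ for all $i'\ne i$. Then $\widehat w_A(t)$ is a fixed function of $t_i$ with values in $[-1,1]$. For each $\ell_i$, the factors other than $\widehat w_A(t)\,x_i^m(t_i)$ do not depend on $t_i$ and have modulus at most one. Proposition~\ref{prop:pauli} therefore gives $\E_t\widehat w_A^2\le2d^{-1/4}$. There are $(1-\epsilon)/\epsilon$ nonempty sets $A$, so Eq.~\eqref{eq:miss} yields the stated bound.

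Finally, a set meeting every hyperedge exactly once would have $|Y|/k=q$ elements and would miss no hyperedge. The bound excludes this because $d>16$.
\end{proof}

\subsection{Quantum advantage}

We say that the noise is \emph{heralded} if Bob also receives a classical bit telling him whether the replacement in Eq.~\eqref{eq:noise} took place.

\begin{theorem}\label{thm:sharp}
Let $d>16$ be a power of two.
\begin{enumerate}
\item If $\eta>\frac12+d^{-1/4}$, one isotropic state of local dimension $d$ and visibility $\eta$ gives an advantage on $\cN_{d,1}$.
\item If the noise is heralded and $\eta\ge2^{-j}+2d^{-1/4}$, one isotropic state of local dimension $d^j$ and visibility $\eta$ gives an advantage on $\cN_{d,j}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The protocol is that of Ref.~\cite{CLM10}. To send $m$, Alice measures the complex conjugate of the basis $X^{(m)}$ and inputs her outcome $x$. On receiving $(t,c,m_0,m_1)$, Bob measures $\{\Pi_{t,c},I-\Pi_{t,c}\}$ and guesses $m_0$ or $m_1$, respectively. If the state was not replaced, he holds $|x\rangle$ and is correct with certainty.

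Suppose that $j=1$ and the state was replaced. Bob's two outcomes are then equally likely, and at least one of them leads to the correct guess. Hence $1-S\le(1-\eta)/2$. This is less than the classical bound $\frac14(1-2d^{-1/4})$ of Proposition~\ref{prop:classical} when $\eta>\frac12+d^{-1/4}$.

In the heralded case, Bob guesses $m_1$ whenever he learns that the state was replaced. This can be wrong only if $c=x(t)$, which has probability $\epsilon$. Hence
\[
1-S\le\epsilon(1-\eta)\le\epsilon\bigl(1-\epsilon-2d^{-1/4}\bigr)<\epsilon(1-\epsilon)\bigl(1-2d^{-1/4}\bigr).\qedhere
\]
\end{proof}

Theorems~\ref{thm:half} and \ref{thm:sharp} together determine the threshold. \emph{With unheralded noise and a sequential receiver, some supply of resources of visibility $\eta$ helps with some classical channel if and only if $\eta>1/2$.} The answer is the same for one resource as for many, and the same for quantum states as for arbitrary non-signalling boxes.

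\section{Collective measurements: contextuality without an advantage}\label{sec6}

The induction in Section~\ref{sec4} starts from the share that Bob measures first. A joint measurement on many quantum systems has no such share. A different argument removes the restriction on Bob, at the cost of a smaller constant.

\begin{theorem}\label{thm:collective}
Let Alice and Bob share any number of independent bipartite quantum states, of any dimensions, each of visibility at most $1/10$. Then $S\le\Scl$ for every classical channel, every number of messages, every prior, and all joint POVMs on Alice's shares and on Bob's shares.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:collective}.
\end{proof}

The main step is the estimate $\Pr(G|F)\ge\Pr(G)^{1/\Pr(F)}$, which holds whenever $\Pr(F)\le2/3$. If none of Bob's guesses is more likely than that, the product inequality follows from the inequality of arithmetic and geometric means. To handle a dominant guess, we condition on Alice's events, using the noise to supply extra copies of her system.

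\begin{corollary}\label{cor:useless}
For every $K>1$ there is a bipartite state with the following properties.
\begin{enumerate}
\item One copy exceeds the local bound of a Bell inequality by a factor of at least $K$. In particular, the ensembles steered on Bob's side admit no preparation noncontextual model.
\item The state is distillable by local operations and two-way classical communication.
\item No number of copies, under any local measurements, increases the one-shot success probability of any classical channel.
\end{enumerate}
\end{corollary}

\begin{proof}
Take the isotropic state of visibility $1/10$ whose local dimension is a power of two $d\ge(20K)^4$. It attains the value $1/10$ in Eq.~\eqref{eq:bell}, whose right side is at most $1/(10K)$. A preparation noncontextual model for Bob's system would give a local model \cite[Appendix~A]{YK22}, so none exists. The fidelity of the state with $\Phi$ exceeds $1/d$, so it is distillable \cite{HH99}. The last property is Theorem~\ref{thm:collective}.
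\end{proof}

\section{Discussion and outlook}\label{sec7}

Preparation contextuality is necessary for an advantage in one-shot classical communication \cite{YK22}, but no size of Bell violation and no number of copies guarantees one. At visibility $1/2$, the stabilizer correlations of Section~\ref{sec5} exceed the local bound by a factor that grows without limit with $d$, yet no wiring of them helps with any channel. Raising the visibility by little more than $d^{-1/4}$ makes a single copy useful.

Yadavalli and Kunjwal also asked whether entanglement in this task is better understood through local operations and shared randomness than through local operations and classical communication. Our results support the former. The states of Corollary~\ref{cor:useless} remain useless under the first class of operations, in any number of copies, while the second class distills them into useful states.

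Several questions remain.
\begin{enumerate}
\item What is the threshold for collective measurements? We have shown that it lies in $[1/10,1/2]$, and we have not optimized the lower end. We conjecture that the product inequality holds for isotropic states of visibility $1/2$ under all measurements.

\item What is the threshold in a fixed dimension? For a sequential receiver and isotropic states of dimension $d=2^r>16$, it lies between $\frac12$ and $\frac12+d^{-1/4}$.

\item How small can a channel be if it gives an advantage at visibility $\frac12+\delta$? Ours are large, and an experiment would need a much smaller set of bases.

\item Can two resources that are each useless for every channel be useful together? Theorem~\ref{thm:half} excludes this for boxes of visibility at most $1/2$, but says nothing about other useless boxes.
\end{enumerate}

\appendix

\section{Proof of Proposition~\ref{prop:pauli}}\label{app:pauli}

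Set $\varphi(0)=0$ and let $\tau=\Tr/d$. For $x\in B_\ell$, put $\Lambda(x)=d^{-1}\sum_{t\in\ell}x(t)\varphi(t)$. We will show that
\begin{equation}\label{eq:fourth}
\E_\ell\sum_{x\in B_\ell}\Lambda(x)^4\le\frac{12}d.
\end{equation}
By Jensen's inequality, the quantity in the proposition is then at most
\[
\frac d{d-1}\Bigl(\frac{12}d\Bigr)^{1/4}\le\frac{16}{15}\,12^{1/4}d^{-1/4}<2d^{-1/4}.
\]

Define
\[
Q(s,u,a)=\varphi(s)\varphi(s+a)\varphi(u)\varphi(u+a)\,\tau(P_sP_{s+a}P_uP_{u+a}).
\]
A product of Pauli operators is traceless unless its labels sum to zero. Hence
\[
\sum_{x\in B_\ell}\Lambda(x)^4=d^{-4}\Tr\Bigl(\sum_{t\in\ell}\varphi(t)P_t\Bigr)^4=d^{-3}\sum_{s,u,a\in\ell}Q(s,u,a),
\]
which is the mean of $Q$ over all triples in $\ell$.

Consider first a linearly dependent commuting triple. If one of $s$, $u$, $s+a$, $u+a$ is zero, then $Q=0$. Otherwise $a=0$, $s=u$ or $s=u+a$. In these three cases the four labels coincide in pairs, so $0\le Q\le1$. Each case has probability $1/d$. Thus dependent triples have $Q\ge0$ and contribute at most $3/d$ to Eq.~\eqref{eq:fourth}.

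Conditioned on linear independence, a random triple in a random $\ell$ is uniform on the set $\mathcal I$ of all independent commuting triples. For $d\ge16$,
\[
|\mathcal I|=(d^2-1)(d^2/2-2)(d^2/4-4)\ge d^6/9.
\]
Since $Q\ge0$ on dependent commuting triples, the sum of $Q$ over $\mathcal I$ is at most its sum $\Sigma$ over all commuting triples. It remains to prove $\Sigma\le d^5$, for then the independent triples contribute at most $9/d$.

Put
\[
\gamma_a(s)=\varphi(s)\varphi(s+a)\operatorname{Re}\tau(P_sP_{s+a}P_a).
\]
If $[s,a]=0$, then $P_sP_{s+a}=\pm P_a$. Otherwise $P_sP_{s+a}=\pm iP_a$, and $\gamma_a(s)=0$. It follows that $Q(s,u,a)=\gamma_a(s)\gamma_a(u)$ on commuting triples. Writing the indicator of $[s,u]=0$ as $(1+(-1)^{[s,u]})/2$, we obtain
\begin{equation}\label{eq:sigma}
\Sigma=\frac12\sum_{a\in V}\Bigl(\sum_{s\in V}\gamma_a(s)\Bigr)^2+\frac12\sum_{a\in V}\sum_{s,u\in V}(-1)^{[s,u]}\gamma_a(s)\gamma_a(u).
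\end{equation}

Let $M=\sum_{t\in V}\varphi(t)P_t$. Then $\sum_s\gamma_a(s)=\tau(M^2P_a)$. By Parseval's identity, the first sum in Eq.~\eqref{eq:sigma} is
\[
\tau(M^4)\le d\,\tau(M^2)^2\le d^5.
\]
The matrix $((-1)^{[s,u]})_{s,u}$ is a Hadamard matrix of order $d^2$, so its operator norm is $d$. Each of the $d^2$ vectors $\gamma_a$ has squared norm at most $d^2$. The second sum is therefore also at most $d^5$, which proves $\Sigma\le d^5$. \qed

\section{Proof of Theorem~\ref{thm:collective}}\label{app:collective}

We may assume that all the shared states are equal. Indeed, given $\rho^{(1)},\dots,\rho^{(n)}$, let $\rho$ be their tensor product. Keeping the $i$th factor of the $i$th copy of $\rho_\eta$, for each $i$, produces $\bigotimes_i\rho^{(i)}_\eta$.

Fix $\rho$ and $n$. For an integer $N$, an effect $G$ on Alice's shares and an effect $F$ on Bob's shares, write
\[
\omega_N=(\rho_{1/N})^{\otimes n},\qquad J_N(G,F)=\Tr[\omega_N(G\otimes F)].
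\]
The marginal probabilities $\Pr(G)$ and $\Pr(F)$ do not depend on $N$. By Proposition~\ref{prop:random}, we must show that
\begin{equation}\label{eq:goal}
\sum_mJ_{10}(G_m,F_m)\ge\prod_m\Pr(G_m)
\end{equation}
for all effects $G_m$ and every POVM $\{F_m\}$.

\subsection{Four estimates for noisy states}

We use two results from Ref.~\cite{BDR20}. The second extends the classical inequality of Ref.~\cite{MOS13}. Restrict Alice's space so that $\sigma=\rho_A^{\otimes n}$ is invertible, and define
\[
\|Z\|_s=\Bigl[\Tr\bigl(\sigma^{1/(2s)}Z\sigma^{1/(2s)}\bigr)^s\Bigr]^{1/s},\qquad T_\eta(Z)=\eta Z+(1-\eta)\Tr(\rho_AZ)\,I,
\]
where $T_\eta$ acts on one share.
\begin{itemize}
\item \emph{Reverse H\"older inequality.} If $R\ge0$, $Z>0$, $0<r<1$ and $1/r+1/r'=1$, then $\Tr(\sigma^{1/2}R\sigma^{1/2}Z)\ge\|R\|_r\|Z\|_{r'}$.
\item \emph{Reverse hypercontractivity.} If $Z>0$, $s'\le s<1$ and $\eta\le(1-s)/(1-s')$, then $\|T_\eta^{\otimes n}(Z)\|_{s'}\ge\|Z\|_s$.
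\end{itemize}
Let $D(\cdot\|\cdot)$ be the binary relative entropy and $h_2$ the binary entropy. Note that $D(w\|f)\ge w\ln(1/f)-h_2(w)$.

\begin{lemma}\label{lem:tools}
Let $N\ge8$, and put $g=\Pr(G)>0$, $f=\Pr(F)>0$ and $J=J_N(G,F)$.
\begin{enumerate}
\item[(a)] $|J-gf|\le N^{-1}\sqrt{g(1-g)f(1-f)}$.
\item[(b)] $N\,D(J/g\,\|\,f)\le\ln(1/g)$ and $N\,D(J/f\,\|\,g)\le\ln(1/f)$.
\item[(c)] $J\ge g^{4/3}f^{N/(N-4)}$.
\item[(d)] Let $H$ be an effect of Alice with $h=\Pr(H)>0$, and let $\{F_m\}$ be a POVM of Bob. There is a POVM $\{F'_m\}$ such that, for all $m$ and all effects $G'$ of Alice,
\[
\Pr(F'_m)=J_N(H,F_m)/h,\qquad J_N(G',F_m)\ge h\,J_{N-1}(G',F'_m).
\]
\end{enumerate}
\end{lemma}

Part (a) also follows from the tensorization of maximal correlation \cite{Beigi13}.

\begin{proof}
For (a) and (b), introduce $N$ Alices and $N$ Bobs. At each of the $n$ sites, take $N$ copies of $\rho$. Give the $A$ halves to the Alices in order. Give the $B$ halves to the Bobs after a uniformly random cyclic shift, chosen independently at each site. The Alices are then jointly in a product state, and so are the Bobs, while each Alice shares $\omega_N$ with each Bob.

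Let every Alice test $G$ and every Bob test $F$. The numbers of successes on the two sides are binomial with parameters $(N,g)$ and $(N,f)$, and their covariance is $N^2(J-gf)$. The Cauchy-Schwarz inequality gives (a).

Now condition on the success of the first Alice. The conditional law of the Bobs' outcomes has density at most $1/g$ with respect to their original product law. Its relative entropy to that law is thus at most $\ln(1/g)$. Relative entropy to a product law is at least the sum of the relative entropies of the marginals, which here is $N\,D(J/g\|f)$. Exchanging the parties gives the other half of (b).

For (c), we may assume $G>0$ by continuity. Define
\[
R=\sigma^{-1/2}\Tr_B[\rho^{\otimes n}(I\otimes F)]\,\sigma^{-1/2}.
\]
Then $0\le R\le I$, $\Tr(\sigma R)=f$ and $J=\Tr[\sigma^{1/2}R\sigma^{1/2}T_{1/N}^{\otimes n}(G)]$. Take $s=3/4$, $r=1-4/N$ and $r'=s'=1-N/4$. The two quoted inequalities give $J\ge\|R\|_r\|G\|_{3/4}$. For $0\le Z\le I$ and $0<s<1$, the Araki-Lieb-Thirring inequality \cite{Araki90} gives
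\[
\|Z\|_s^s\ge\Tr(\sigma Z^s)\ge\Tr(\sigma Z).
\]
Applying this to $R$ and to $G$ proves (c).

For (d), prepare $\rho^{\otimes n}$ on systems $A^0B^0$ and, independently, $\omega_{N-1}$ on $A'B'$. At each site, independently, let Bob's system $B$ be taken from $B^0$ with probability $1/N$, and from $B'$ otherwise. Then $A^0B$ is in the state $\omega_N$. So is $A'B$, because $(1-1/N)/(N-1)=1/N$.

Test $H$ on $A^0$ and condition on success. This leaves $B^0$ in a fixed state, independent of $A'B'$. Measuring $\{F_m\}$ on $B$ then amounts to a POVM $\{F'_m\}$ on $B'$, which has the stated probabilities. The event that $H$, $G'$ on $A'$, and $F_m$ all occur has probability $hJ_{N-1}(G',F'_m)$. This is at most the probability $J_N(G',F_m)$ that the last two occur.
\end{proof}

\subsection{Guesses of probability at most two thirds}

\begin{lemma}\label{lem:twoset}
Let $N\ge8$, $g=\Pr(G)$ and $0<f=\Pr(F)\le2/3$. Then $J_N(G,F)\ge f\,g^{1/f}$.
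\end{lemma}

\begin{proof}
The cases $g=0$ and $g=1$ are immediate, so assume $0<g<1$. We use Lemma~\ref{lem:tools}(a)--(c) with the constants for $N=8$, which remain valid for larger $N$. Put $J=J_N(G,F)$, $\bar g=1-g$, and
\[
\kappa=\frac1f-1\ge\frac12,\qquad a=\ln\frac1g,\qquad b=\ln\frac1f\le\kappa,\qquad z=\kappa a.
\]
The claim reads $J\ge fg\,e^{-z}$.

Part (c) gives $J\ge fg\,e^{-b-a/3}$, so we may assume $z<b+a/3$. Since $a\le2z$, this implies $z<3b\le3\kappa$. Therefore
\[
a<3\qquad\text{and}\qquad z<b+1.
\]

\emph{Case 1: $z>7$.} Here $b>6$, so
\[
\bar g\le a=\frac z\kappa<\frac{b+1}{e^b-1}\le e^{-b/2}.
\]
Let $w=1-J/f$. Part (b), applied to $I-G$ and $F$, gives $wb/2-\ln2\le D(w\|\bar g)\le b/8$. Hence $w\le\frac14+\frac{2\ln2}b<\frac12$. It follows that $J>f/2>fg\,e^{-z}$.

\emph{Case 2: $1/25\le z\le7$.} Part (a) gives
\[
\frac J{fg}\ge1-\frac18\sqrt{\kappa(e^a-1)}=1-\frac18\sqrt{z\,\frac{e^a-1}a}.
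\]
If $z\le1/2$, then $a\le1$, and $(e^a-1)/a<2<64z/(1+z)^2$. If $1/2\le z\le7$, then $a<3$ gives $(e^a-1)/a<7\le64z/(1+z)^2$. In both cases
\[
\frac J{fg}\ge1-\frac z{1+z}\ge e^{-z}.
\]

\emph{Case 3: $z<1/25$.} Let $w=(f-J)/\bar g$ be the probability of $F$ given $I-G$. We claim that $w\le1-z/2$.

Suppose not, so that in particular $w>0.98$. Since $a<2/25$, we have $a\le(1+a)\bar g\le\frac43\bar g$. Part (c), applied to $I-G$ and $I-F$, gives
\[
\bar g^{1/3}(1-f)^2\le1-w<\frac z2\le\frac{2(1-f)\bar g}{3f}.
\]
Thus $\bar g^{2/3}>\frac32f(1-f)\ge f/2$. Part (b) and $h_2(0.98)<0.1$ now yield
\[
0.98\,b-0.1<D(w\|f)\le\tfrac18\ln(1/\bar g)<\tfrac3{16}(b+\ln2).
\]
This forces $b<0.3$, which contradicts $b\ge\ln(3/2)>0.4$. The claim follows.

For $0\le s\le\bar g$, concavity of the logarithm gives $(1-s)^\kappa\ge1+\kappa\ln(1-s)\ge1-zs/\bar g$. Therefore
\[
f-J=\bar gw\le\bar g\Bigl(1-\frac z2\Bigr)\le\int_0^{\bar g}(1-s)^\kappa\,ds=f-f\,g^{1/f}.\qedhere
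\]
\end{proof}

\subsection{The product inequality}

We now prove Eq.~\eqref{eq:goal}. Write $g_m=\Pr(G_m)$ and $J^{(m)}=J_{10}(G_m,F_m)$. Label the messages so that $g_1$ is the smallest of the $g_m$. We may assume $g_1>0$.

Apply Lemma~\ref{lem:tools}(d) with $N=10$ and $H=G_1$. This gives a POVM $\{F'_m\}$, with probabilities $u_m$, such that
\begin{equation}\label{eq:first}
J^{(1)}=g_1u_1,\qquad J^{(m)}\ge g_1J_9(G_m,F'_m)\quad\text{for all }m.
\end{equation}
Below, outcomes of probability zero are omitted from sums. This is harmless because every $g_m\le1$.

\emph{Case A: $u_m\le2/3$ for all $m\ge2$.} Lemma~\ref{lem:twoset} and the weighted inequality of arithmetic and geometric means give
\[
\sum_mJ^{(m)}\ge g_1\Bigl(u_1+\sum_{m\ge2}u_m\,g_m^{1/u_m}\Bigr)\ge g_1\prod_{m\ge2}g_m.
\]
In the two remaining cases, we relabel the messages $m\ge2$ so that $u_2>2/3$.

\emph{Case B: $u_2>2/3$ and $g_2\ge1/32$.} Apply Lemma~\ref{lem:tools}(d) again, now to $\{F'_m\}$, with $N=9$ and $H=G_2$. We obtain a POVM $\{F''_m\}$ with probabilities $v_m=J_9(G_2,F'_m)/g_2$. By part (a),
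\[
v_2\ge u_2-\frac19\sqrt{u_2(1-u_2)\frac{1-g_2}{g_2}}\ge\frac23-\frac{\sqrt{62}}{27}>\frac13.
\]
Hence $v_m<2/3$ for every $m\ne2$.

Since $u_1\ge g_2v_1$, Eq.~\eqref{eq:first} gives $J^{(1)}\ge g_1g_2v_1$. It also gives $J^{(2)}\ge g_1g_2v_2$. For $m\ge3$ we have $J^{(m)}\ge g_1g_2J_8(G_m,F''_m)$, and Lemma~\ref{lem:twoset} applies. Thus
\[
\sum_mJ^{(m)}\ge g_1g_2\Bigl(v_1+v_2+\sum_{m\ge3}v_m\,g_m^{1/v_m}\Bigr)\ge\prod_mg_m.
\]

\emph{Case C: $u_2>2/3$ and $g_2<1/32$.} Let $f=\Pr(F_2)$, which is positive because $u_2>0$. We claim that $f\ge g_1^{2/5}$.

Suppose not. Then $f<1/4$, because $g_1\le g_2<1/32$. Part (b), applied to $G_1$ and $F_2$, gives
\[
\frac13\ln\frac4{27f^2(1-f)}=D\bigl(\tfrac23\,\big\|\,f\bigr)\le D(u_2\|f)\le\frac1{10}\ln\frac1{g_1}<\frac14\ln\frac1f.
\]
This says that $f^{5/4}(1-f)>4/27$. But $f^{5/4}(1-f)$ is increasing on $(0,1/4]$, and its value at $1/4$ is $3/(16\sqrt2)<4/27$. The claim follows.

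Finally, part (c) with $N=10$, together with $g_2\ge g_1$, gives
\[
J^{(2)}\ge g_2^{4/3}f^{5/3}\ge g_2^{4/3}g_1^{2/3}\ge g_1g_2\ge\prod_mg_m.
\]
This proves Eq.~\eqref{eq:goal} in every case, and with it Theorem~\ref{thm:collective}. \qed

\end{document}
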